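# Steered Smoothing: Certified Reinforcement Learning over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy smoothing with noise level $\sigma$ certifies the reward of an arbitrary policy against adaptive attacks of total $\ell_2$-norm $O(\sigma)$. In a game of $T$ steps this allows only $O(\sigma/\sqrt T)$ per step, so the guarantee vanishes in long games. We show that simulation at run time removes this dependence up to a logarithm. Our agent draws two noise vectors at each step, simulates $n$ clean episodes for each, and favors the one that does better. Against small per-step perturbations of total norm $B$, it keeps the *clean* reward of the smoothed policy up to a loss of $O(B^2/(\sigma^2\sqrt n))$, in every dimension. With $n=T^2$ it withstands action perturbations of size $\Omega(\sigma/\sqrt{\log T})$ at every step, in any environment. It withstands observation perturbations of size $\Omega(\sigma/\log T)$ at every step, in any environment whose observed state is subject to Gaussian noise before and after it is measured. We prove that the dependence on $n$ is optimal, that the radius for action attacks is optimal, and that neither the simulation nor the environment's noise can be dropped.

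## 1 Introduction

An attacker of a deployed reinforcement learning (RL) agent can act at every step and adapt to all that has happened. Kumar, Levine and Feizi (2022) gave a black-box defense against such an attacker. If a policy succeeds with probability $p$ under Gaussian noise of variance $\sigma^2$, their adaptive Neyman–Pearson lemma guarantees success with probability at least

$$\Phi\big(\Phi^{-1}(p)-B/\sigma\big) \tag{1}$$

under every adaptive attack of total $\ell_2$-norm $B$, where $\Phi$ is the standard normal CDF. They also found its main limitation. The certificate is useful for one round of Pong and vacuous for the full game, because an attacker's natural budget grows with the length of the game while the tolerable noise does not.

**Problem setup.** A game lasts $T$ rounds and pays a total reward in $[0,1]$. In round $t$ the adversary adds $\epsilon_t\in\mathbb R^d$ to the action or to the observation. We are given a black-box policy whose expected reward under Gaussian noise, with no attack, is $V$.

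**Objective.** We want an agent that earns nearly $V$ whenever $\|\epsilon_t\|\le\varepsilon$ for all $t$. Since $B=\varepsilon\sqrt T$, bound (1) gives this only for $\varepsilon\lesssim\sigma/\sqrt T$.

**Hiding vs. counteracting an attack.** Bound (1) holds because clean and attacked trajectories are hard to distinguish. This stops being true once $B\gg\sigma$. We let the trajectories become distinguishable. The agent's noise enters the game at the same place as the attack, so wherever the attack can lower the reward, the agent can raise it by biasing its noise. Simulation tells the agent which bias to use. It never has to detect or estimate the attack.

**Technical contributions.** We call the resulting defense *steered smoothing*. The table gives the per-step radius, up to constant factors, at which the loss stays below a small fixed constant.

| Agent | Per-step radius |
|---|---|
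| Policy smoothing | $\sigma/\sqrt T$ |
| Steered smoothing, action attacks (Theorem 1) | $\sigma\min\{n^{1/4}/\sqrt T,\ 1/\sqrt{\log T}\}$ |
| Steered smoothing, observation attacks (Theorem 2) | $\sigma\min\{n^{1/4}/\sqrt T,\ 1/\log T\}$ |
| Limit for any agent with $n$ simulations per round (Theorem 3) | $\sigma\min\{n^{1/4}/\sqrt T,\ 1/\sqrt{\log T}\}$ |

For fixed $\varepsilon$, the horizon that can be certified thus grows from quadratic in $\sigma/\varepsilon$ to exponential, at a cost polynomial in the horizon.

Cancelling the attack to first order is not enough to prove this. A Taylor remainder of $(\varepsilon/\sigma)^2$ per round sums to $B^2/\sigma^2$ and gives the old radius. We instead bound the effect of the attack, to all orders, by a fraction of the agent's own gain. The tools are two dimension-free Bernstein-type inequalities (Lemmas 3 and 4). The second also handles the fact that an observation attack corrupts the state from which the agent simulates.

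## 2 Prior Work

**Certified RL.** Zhang et al. (2020) certify individual actions, and Wu et al. (2022) use smoothing to certify actions and rewards. Mu et al. (2024) and Li, Panda and Xiang (2026) extend episodic certificates to other norms and objectives. Wang et al. (2025) train policies to enlarge the certified radius. A recent survey (2027) still lists long horizons as a weakness of smoothing. Theorem 3 shows that, in the worst case, training with a simulator before deployment cannot improve the order of the radius in (1). Additive attacks on actions were studied by Tessler, Efroni and Mannor (2019).

**Steering by simulation.** Choosing actions by rolling out a base policy is classical (Tesauro and Galperin, 1996), and we use the performance difference identity of Kakade and Langford (2002). Pushing against a disturbance that enters through the control channel is the idea of Lyapunov redesign (Corless and Leitmann, 1981), which needs a known smooth Lyapunov function. Etesami, Mahloujifar and Mahmoody (2020) use random continuations to steer a process on behalf of an attacker. Zaremba et al. (2025) observe empirically that inference-time computation can improve robustness.

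**Bernstein inequalities.** The first step in the proof of Lemma 4 is the Maurey–Pisier rotation argument (Pisier, 1986), which Eskenazis and Ivanisvili (2020) applied to gradients of polynomials in Gauss space.

## 3 Preliminaries and Notations

Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between lines, and subscripts show dependence on a parameter. The vectors $Z_t,Z_t',W,W_i,\zeta,\xi$ are independent standard Gaussians. We write $\operatorname{clip}_a$ for the projection onto $[-a,a]$.

Following Kumar et al., we merge the policy and the environment into one *system*, given by arbitrary Markov kernels $P_t$. Rewards $r_t$ are nonnegative, and from any starting point they sum to at most $1$. In round $t$ the adversary chooses $\epsilon_t$. The agent then chooses a noise vector $\delta_t\in\mathbb R^d$ without being told $\epsilon_t$. The adversary knows the system, the true current state and the whole past, including the agent's earlier coins.

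**Action model.** The agent sees a context $c_t$ from an arbitrary space, and

$$(r_t,c_{t+1})\sim P_t(\,\cdot\mid c_t,\ \epsilon_t+\delta_t).$$

For example, the executed action may be $\pi(c_t)+\epsilon_t+\delta_t$. The context may be the whole history, so no Markov assumption is involved.

**Observation model.** The state has a component $s_t\in\mathbb R^d$ that is exposed to attack. The agent sees $c_t$ and $s_t+\epsilon_t$, and passes $y_t=s_t+\epsilon_t+\delta_t$ to the policy. The dynamics are

$$s_t=x_t+\sigma Z_t,\qquad (r_t,c_{t+1},x_{t+1})\sim P_t(\,\cdot\mid c_t,\ s_t+\sigma Z_t',\ y_t).$$

The context may be empty, or may hold uncorrupted data such as the policy's memory. The only restriction on the dynamics is that $s_t$ receives noise before it is measured and again before the action takes effect. This is the form of a controlled diffusion discretized as half a noise step, a drift step and half a noise step. The kernels need not be continuous, stable or mixing.

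**Reference value.** In both models, $V$ is the expected total reward when $\epsilon_t=0$ and the $\delta_t$ are independent $\mathcal N(0,2\sigma^2I)$ vectors. This is the clean value of ordinary policy smoothing. Unequal noise levels are covered by absorbing the surplus noise into $P_t$.

**Steered smoothing.** The agent has a simulator of the unattacked system that can be started from any state. Fix an integer $n\ge1$. In each round the agent does the following.

1. Draw two candidates $W_1,W_2\sim\mathcal N(0,I)$.
2. For $i=1,2$, simulate $n$ episodes from the state it sees, treating that state as true. Use noise $\sigma W_i+\sigma\zeta$ in the current round, with a fresh $\zeta$ for each episode, and $\mathcal N(0,2\sigma^2I)$ noise afterwards.
3. For each episode, toss a coin whose probability of heads is the reward collected. Let $X_i$ count the heads of candidate $i$.
4. Set $I=1$ with probability $\frac12+\frac12\operatorname{clip}_1\big(\frac{X_1-X_2}{4\sqrt n}\big)$, and $I=2$ otherwise.
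5. Play $\delta_t=\sigma W_I+\sigma\zeta$ with a fresh $\zeta$.

The agent does not need to know the attack budget. It uses at most $2nT^2$ simulator steps per game, regardless of the dimension and the number of states.

## 4 Provably Robust RL over Long Horizons

### 4.1 Bounding the attack by the gain from steering

Put $u=n^{-1/2}$ and

$$m(a)=\frac{|a|}{|a|+u},\qquad \psi(a)=|a|\,m(a).$$

If the values of the two candidates differ by $\Delta$, steering gains about $\psi(\Delta)$. The gain is linear when $n$ samples can resolve the difference and quadratic when they cannot.

**Lemma 1 (Gain from Comparison).** *Let $X_i\sim\mathrm{Bin}(n,p_i)$ be independent, $\Delta=p_1-p_2$, and $g=\mathbb E\operatorname{clip}_1\big((X_1-X_2)/(4\sqrt n)\big)$. Then $g$ has the sign of $\Delta$, and $m(\Delta)/8\le|g|\le2m(\Delta)$.*

The next three lemmas charge the attack to this gain. In them $\sigma=1$, and $A$ plays the role of the advantage of a candidate over an average candidate. The first bounds the direct damage of a shift $e$, whose likelihood ratio is $L_e(w)=\exp(\langle e,w\rangle-\|e\|^2/2)$. We read $\exp(-c/0)$ as $0$.

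**Lemma 2 (Cost of a Shift).** *Let $|A|\le1$, $\|e\|\le1$ and $\theta\in(0,1]$. Then*

$$\mathbb E|A(W)|\,|L_e(W)-1|\le\theta\,\mathbb E\psi(A(W))+C_\theta\Big(u\|e\|^2+\exp(-c_\theta/\|e\|^2)\Big).$$

A shift could also reverse the ranking of the candidates. The final noise $\zeta$ limits this, because it suppresses rapid oscillations of $A$.

**Lemma 3 (Bernstein Inequality for a Fixed Shift).** *Let $A(w)=\mathbb EG(w+\zeta)$ with $|G|\le1$. Let $\|e\|\le1$, $\theta\in(0,1]$, and let $M:\mathbb R^d\to[0,1]$ be measurable. Then*

$$\mathbb E\,M(W)|A(W+e)-A(W)|\le\theta\,\mathbb E\big[\psi(A(W))+uM(W)^2\big]+C_\theta\Big(u\|e\|^2+\exp(-c_\theta/\|e\|^2)\Big).$$

In the observation model the adversary chooses its shift after seeing the state's noise. We therefore need to control all shifts at once. Define $\omega_A(z)=\sup_{\|v\|\le\varepsilon}|A(z+v)-A(z)|$.

**Lemma 4 (Bernstein Inequality for the Worst Shift).** *Let $A(z)=\mathbb EG(z+\zeta/2)$ on $\mathbb R^k$ with $|G|\le1$. Then, with constants independent of $k$,*

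$$\mathbb E\psi\big(32\,\omega_A(\xi)\big)\le\tfrac1{128}\,\mathbb E\psi(A(\xi))+C\exp(-c/\varepsilon).$$

These lemmas give our two guarantees. Write $R=\sum_tr_t$ for the reward of steered smoothing under attack. The proofs are in the appendix.

**Theorem 1 (Robustness to Action Attacks).** *For every system in the action model and every adversary,*

$$\mathbb ER\ \ge\ V-C\,\mathbb E\sum_{t=1}^T\left[\frac{\|\epsilon_t\|^2}{\sigma^2\sqrt n}+\exp\Big(-\frac{c\,\sigma^2}{\|\epsilon_t\|^2}\Big)\right].$$

*In particular, there is an absolute constant $c_0>0$ with the following property. If $\sum_t\|\epsilon_t\|^2\le B^2$ and every $\|\epsilon_t\|$ is at most $\varepsilon_n:=c_0\sigma/\sqrt{\log 2n}$, then for every horizon*

$$\mathbb ER\ \ge\ V-\frac{C B^2}{\sigma^2\sqrt n}. \tag{2}$$

**Theorem 2 (Robustness to Observation Attacks).** *For every system in the observation model, and every adversary with $\sum_t\|\epsilon_t\|^2\le B^2$ and $\|\epsilon_t\|\le\varepsilon$ for all $t$,*

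$$\mathbb ER\ \ge\ V-\frac{CB^2}{\sigma^2\sqrt n}-CT\exp(-c\,\sigma/\varepsilon).$$

### 4.2 Certifying a steered policy

Both bounds depend on the system only through $V$. A lower confidence bound on $V$, computed from clean episodes of ordinary policy smoothing, therefore certifies the steered agent against all admissible attacks. To lose at most $\eta\in(0,1/2)$, it suffices to take $n=\lceil(T/\eta)^2\rceil$ and

$$\varepsilon\le\frac{c\,\sigma}{\sqrt{\log(T/\eta)}}\quad\text{for actions},\qquad \varepsilon\le\frac{c\,\sigma}{\log(T/\eta)}\quad\text{for observations}.$$

In the action model we can also allow occasional large perturbations. Only the part exceeding $\varepsilon_n$ is charged at the rate of (1).

**Corollary 1.** *In the action model, suppose that $\sum_t\|\epsilon_t\|^2\le B^2$ and $\sum_t(\|\epsilon_t\|-\varepsilon_n)_+^2\le B_1^2$. If the right side $p$ of (2) is positive, then $\mathbb ER\ge\Phi(\Phi^{-1}(p)-B_1/\sigma)$.*

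## 5 Conclusion

Good average performance under random noise can be converted, in a black-box way, into worst-case performance under persistent attacks. The certified budget grows as the fourth root of the number of simulations, until the per-step radius is within a logarithmic factor of the noise level. For action attacks this trade-off is optimal up to constants.

For observation attacks a gap remains between $\log T$ and $\sqrt{\log T}$. Our results need an accurate simulator at run time, and Theorem 2 needs noise in the environment. Appendix A shows that the guarantees fail if the run-time simulation or the noise is removed. The constants in our proofs are large, and we make no experimental claims.

# Appendix

We rescale so that $\sigma=1$ in all proofs.

## A Tightness of the Certificate

Here the agent may choose $\delta_t$ by any rule. A simulated episode may start anywhere and use any adaptively chosen inputs.

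**Theorem 3.** *Parts (a) and (b) hold in both models, with $d=1$.*

*(a) Let $n\ge1$, $\varepsilon\le\sigma$ and $B^2=T\varepsilon^2\le\sigma^2\sqrt n$. Consider an agent that knows the system only through its observations, $N$ simulated episodes before the game, and $n$ simulated episodes per round. For every finite $N$, there are a system and an attack with $|\epsilon_t|=\varepsilon$ such that*
$$\mathbb ER\le V-\frac{B^2}{4000\,\sigma^2\sqrt n}.$$

*(b) Let $T>400$ and $\varepsilon=3\sigma/\sqrt{\log(T/400)}$. There are a system with $V\ge0.99$ and an attack with $|\epsilon_t|=\varepsilon$ under which every agent has $\mathbb ER\le0.02$, even if it knows the system.*

*(c) Remove $Z_t$ and $Z_t'$ from the observation model, and let $T\ge5\cdot10^4$. The conclusion of (b) then holds with $d=2$ and $\|\epsilon_t\|\le320\,\sigma/\sqrt T$.*

*Proof.* We first prove (a) and (b) in the action model. Write $\eta_t=\epsilon_t+\delta_t$. The arguments allow the reference noise to have any variance up to $3$.

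**(a)** Let $f=\operatorname{clip}_7$. Each round begins with a fresh uniform label $\ell_t\in\{1,\dots,N'\}$, and the context lists all labels and offsets so far. A system is specified by a table of signs $v_t(\ell)$, which we draw uniformly at random. Write $v_t=v_t(\ell_t)$ and

$$S=\sum_{t=1}^T\big[v_tf(\eta_t)-\varepsilon\mathbf 1\{|\eta_t|>5\}\big].$$

The only reward is a final coin with mean $\frac12+\operatorname{clip}_{1/4}(\alpha S)$, where $\alpha=\varepsilon/(2000\sqrt n)$. Put $\mu=\alpha\varepsilon T\le1/2000$. All expectations below include the table.

Under the reference noise, the summands are independent, bounded by $8$, and have mean at least $-\varepsilon/8$. So $S\ge S'-\varepsilon T/8$, where $\mathbb ES'=0$ and $\mathbb ES'^2\le64T$. Since $(x-\frac14)_+\le x^2$, we get

$$\mathbb EV\ge\tfrac12-\tfrac18\mu-64\alpha^2T.$$

The adversary plays $\epsilon_t=-\varepsilon v_t$. Each summand is then at most $v_tf(\delta_t)-\varepsilon$. For $|\delta_t|\le6$ this follows from linearity of $f$ on $[-7,7]$. For $|\delta_t|>6$ it follows from monotonicity of $f$ and the penalty term.

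Condition on everything before round $t$, including all table entries used so far in real or simulated episodes. Except with probability $(N+nT)/N'$, the entry $v_t(\ell_t)$ is unused, and so is a fresh fair sign. Flipping it changes the mean of any simulated reward by at most $14\alpha$, and these means lie in $[\frac14,\frac34]$. Each simulated episode thus contributes KL divergence at most $\frac{16}3(14\alpha)^2$.

By the chain rule and Pinsker's inequality, the laws of $\delta_t$ under the two signs are within total variation $23\alpha\sqrt n$. For large $N'$, the conditional mean of $v_tf(\delta_t)$ is therefore at most

$$161\alpha\sqrt n+7(N+nT)/N'\le\varepsilon/8.$$

Hence $S\le S''-\frac78\varepsilon T$, where $S''$ is a sum of martingale differences with $\mathbb ES''^2\le49T$. Since $\mu\le\frac18$ and $(|x|-\frac18)_+\le2x^2$,

$$\mathbb ER\le\tfrac12-\tfrac78\mu+98\alpha^2T.$$

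As $162\alpha^2T\le\mu/8$, the average gap is at least $5\mu/8$. Some table attains this gap, which exceeds the claimed $\mu/2$.

**(b)** Let $\nu=\pi/(2\varepsilon)$ and $\mu=\exp(-3\nu^2/2)$, so that $T\mu^2\ge400$. The reward is $1$ if $\sum_t\cos(\nu\eta_t)\ge T\mu/2$, and $0$ otherwise. Under the reference noise the summands are independent with mean at least $\mu$. Chebyshev's inequality gives $V\ge1-4/(T\mu^2)\ge0.99$.

The adversary plays independent uniform $\epsilon_t\in\{\pm\varepsilon\}$. Since $\cos(x+\pi/2)+\cos(x-\pi/2)=0$, the summands are martingale differences whatever the agent does. Thus $\mathbb ER\le4/(T\mu^2)\le0.01$.

**Transfer to the observation model.** Draw each $x_t$ independently from $\mathcal N(0,\rho^2)$. Feed the systems above the offset

$$y_t-(s_t+Z_t')=\epsilon_t+\delta_t-Z_t'.$$

The reference offset has variance $3$. Given $\epsilon_t$, the law of the observation $s_t+\epsilon_t$ is within total variation $\varepsilon/\rho$ of $\mathcal N(0,\rho^2+1)$. Up to a total error $T\varepsilon/\rho$, the agent is therefore an action-model agent playing $\delta_t-Z_t'$. Its simulations can also be reproduced in the action model. Taking $\rho$ large gives (a) and (b).

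**(c)** Let $T\varepsilon^2=5\cdot10^4$ and $s_t=(x_t,\varepsilon v_t)$, with fresh $x_t\sim\mathcal N(0,\rho^2)$ and a fresh uniform sign $v_t$. The system reads $v_t$ from the state and takes $\eta_t$ to be the first coordinate of $y_t-s_t$. It forms $S$ as in (a) and pays $1$ if $S\ge-\varepsilon T/2$. Chebyshev's inequality gives $V\ge1-456/(T\varepsilon^2)\ge0.99$.

The adversary plays $(-\varepsilon v_t,-\varepsilon v_t)$, so the agent sees $(x_t-\varepsilon v_t,0)$. Up to a total error $T\varepsilon/\rho$, this is independent of $v_t$. Then $S\le S''-\varepsilon T$ with $S''$ as in (a), and

$$\mathbb ER\le196/(T\varepsilon^2)+T\varepsilon/\rho\le0.02$$

for large $\rho$. ∎

## B Proof of Lemma 1

By symmetry, $g(p,p)=0$. Let $\chi(k)=\operatorname{clip}_1(k/(4\sqrt n))$. Differentiating the binomial law gives

$$\partial_qg(q,p_2)=n\,\mathbb E[\chi(Y+1)-\chi(Y)],$$

where $Y$ is a $\mathrm{Bin}(n-1,q)$ variable minus an independent $\mathrm{Bin}(n,p_2)$ variable. This derivative lies in $[0,\sqrt n/4]$. So $g$ has the sign of $\Delta$, and $|g|\le\min(1,|\Delta|/u)\le2m(\Delta)$.

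If $|q-p_2|\le u$, then $|\mathbb EY|\le\sqrt n+1\le2\sqrt n$ and $\operatorname{Var}Y\le n/2$. Hence $\mathbb EY^2\le9n/2$, and $|Y|\le3\sqrt n$ with probability at least $\frac12$. On that event $\chi(Y+1)-\chi(Y)=1/(4\sqrt n)$. The derivative is therefore at least $\sqrt n/8$ for such $q$. Integrating gives $|g|\ge\frac18\min(1,|\Delta|/u)\ge m(\Delta)/8$. ∎

## C Proof of Lemma 2

We first record the properties of $\psi$ used from here on. It is even, convex and $1$-Lipschitz, with $\psi(0)=0$ and $\psi(2a)\le4\psi(a)$. Hence

$$\psi(\lambda a)\le\lambda\psi(a)\quad(0\le\lambda\le1),\qquad \psi(a+b)\le2\psi(a)+2\psi(b).$$

Also $u\,m(a)^2\le\psi(a)$. Finally,

$$|a|\,\ell\le2\kappa\,\psi(a)+\frac{u\ell^2}{4\kappa}\qquad(0\le\ell\le\kappa). \tag{3}$$

For $|a|\ge u$, inequality (3) follows from $\psi(a)\ge|a|/2$. For $|a|<u$, it follows from $\psi(a)\ge a^2/(2u)$ and the AM–GM inequality.

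Now take $\kappa=\theta/2$ and $\ell=|L_e(W)-1|$. We have $\mathbb E\ell^2=\exp(\|e\|^2)-1\le2\|e\|^2$. By (3), the event $\ell\le\kappa$ contributes at most $\theta\,\mathbb E\psi(A(W))+u\|e\|^2/\theta$.

By Cauchy–Schwarz, the event $\ell>\kappa$ contributes at most $\sqrt{2\,\mathbb P[\ell>\kappa]}$. Since $\log L_e(W)\sim\mathcal N(-\|e\|^2/2,\|e\|^2)$, this is at most $C_\theta\exp(-c_\theta/\|e\|^2)$. ∎

## D Proof of Lemma 3

Condition on the component of $W$ orthogonal to $e$. Along the remaining line, $A$ is again the Gaussian average of a function bounded by $1$. We may therefore assume $d=1$ and $e=\varepsilon\in(0,1]$.

Let $\gamma_v$ be the density of $\mathcal N(0,v)$. Put $\gamma=\gamma_1$ and $f=A\gamma$. Then

$$\big(A(w+\varepsilon)-A(w)\big)\gamma(w)=\big[f(w+\varepsilon)-f(w)\big]-A(w+\varepsilon)\big[\gamma(w+\varepsilon)-\gamma(w)\big]. \tag{4}$$

The $L^1$-norm of the last term is $\mathbb E|A(W)||L_\varepsilon(W)-1|$. We bound it by Lemma 2 with parameter $\theta/2$.

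For the first term, we show that $f$ is nearly band-limited. The identity $\gamma(w)\gamma(y-w)=\gamma_2(y)\gamma_{1/2}(w-y/2)$ gives

$$f(w)=\int G(y)\gamma_2(y)\,\gamma_{1/2}(w-y/2)\,dy.$$

So $f$ is the convolution of $\gamma_{1/2}$ with a signed measure of total variation at most $1$.

Fix a real Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$, and put $K_\Lambda(t)=\Lambda K(\Lambda t)$. For $\Lambda\ge1$,

$$\|f-f*K_\Lambda\|_1\le\|\gamma_{1/2}-\gamma_{1/2}*K_\Lambda\|_1\le C\exp(-\Lambda^2/8). \tag{5}$$

The last step applies $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$ to $\hat h(\nu)=\exp(-\nu^2/4)(1-\hat K(\nu/\Lambda))$, which vanishes for $|\nu|\le\Lambda$.

Choose $\lambda\in(0,1]$, depending only on $\theta$, with $\lambda\|K'\|_1\le\theta/4$. If $\varepsilon>\lambda$, the lemma holds by taking $C_\theta$ large. Otherwise put $\Lambda=\lambda/\varepsilon$ and

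$$J(t)=K_\Lambda(t+\varepsilon)-K_\Lambda(t)=\int_0^\varepsilon K_\Lambda'(t+s)\,ds.$$

Then

$$\|J\|_1\le\theta/4,\qquad \int t^2|J(t)|\,dt\le C(\varepsilon/\Lambda+\varepsilon^3\Lambda)\le C_\theta\varepsilon^2.$$

By (5), the first term of (4) equals $J*f$ up to an $L^1$-error of $C\exp(-c_\theta/\varepsilon^2)$.

It remains to bound $\int M|J*f|$. Since $\int(\sqrt{\gamma(w-t)}-\sqrt{\gamma(w)})^2dw\le t^2/4$, we have

$$\int M(w)^2\gamma(w-t)\,dw\le2\,\mathbb EM(W)^2+t^2/2.$$

Using this and (3) with $\kappa=1$,

$$\begin{aligned}
\int M|J*f|&\le\int|J(t)|\int M(w)\,|A(w-t)|\,\gamma(w-t)\,dw\,dt\\
&\le\int|J(t)|\Big(2\,\mathbb E\psi(A(W))+\frac u2\,\mathbb EM(W)^2+\frac{ut^2}8\Big)dt\\
&\le\frac\theta2\,\mathbb E\psi(A(W))+\theta u\,\mathbb EM(W)^2+C_\theta u\varepsilon^2.
\end{aligned}$$

Adding the bounds for the two terms of (4) proves the lemma. ∎

## E Proof of Lemma 4

**Polynomials.** Let $P$ be a polynomial of degree at most $D$, where $D\ge1$, with values in a Euclidean space. Let $\varphi$ be convex and nondecreasing on $[0,\infty)$. Derivative tensors carry the Hilbert–Schmidt norm.

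We use M. Riesz's interpolation formula (Zygmund, 1959, Chapter X). It provides angles $\vartheta_j$ and real weights with $\sum_j|\lambda_j|=1$ such that every trigonometric polynomial $q$ of degree at most $D$ satisfies $q'(0)=D\sum_j\lambda_jq(\vartheta_j)$.

Apply it to $q(\vartheta)=P(\xi\cos\vartheta+\xi'\sin\vartheta)$, where $\xi'$ is an independent copy of $\xi$. Each rotated vector is standard Gaussian, so Jensen's inequality gives

$$\mathbb E\varphi\big(\|\nabla P(\xi)\xi'\|/D\big)\le\mathbb E\varphi(\|P(\xi)\|).$$

For a matrix $Q$, we have $\mathbb E\|Q\xi'\|^2=\|Q\|^2$ and $\mathbb E\|Q\xi'\|^4\le3\|Q\|^4$. Hölder's inequality then gives $\mathbb E\|Q\xi'\|\ge\|Q\|/2$. Applying Jensen's inequality in $\xi'$, and iterating on the derivatives of $P$, we get

$$\mathbb E\varphi\big(\|\nabla^jP(\xi)\|/(2D)^j\big)\le\mathbb E\varphi(\|P(\xi)\|)\qquad(j\ge1).$$

For scalar $P$, Taylor's formula gives

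$$\omega_P\le\sum_{j\ge1}\frac{(2D\varepsilon)^j}{j!}\cdot\frac{\|\nabla^jP\|}{(2D)^j}.$$

The weights sum to $\beta_D=\exp(2D\varepsilon)-1$. Convexity therefore yields

$$\mathbb E\varphi\big(\omega_P(\xi)/\beta_D\big)\le\mathbb E\varphi(|P(\xi)|). \tag{6}$$

**Truncation.** Put $\varrho=2/\sqrt5$ and $\tilde G(y)=G(y/\varrho)$. Then $A(z)=\mathbb E\tilde G(\varrho z+\sqrt{1-\varrho^2}\,\zeta)$. By Mehler's formula, the degree-$j$ Hermite component $A_j$ of $A$ satisfies $\mathbb EA_j(\xi)^2\le\varrho^{2j}$. Moreover, $A=\sum_jA_j$ at every point. This is because the density of $\mathcal N(\varrho z,(1-\varrho^2)I)$ with respect to $\mathcal N(0,I)$ is square integrable.

Define $c_1$ by $\exp(2c_1)-1=2^{-12}$. If $\varepsilon>c_1$, the lemma holds by taking $C$ large. Otherwise let $D=\lfloor c_1/\varepsilon\rfloor$ and $P=\sum_{j\le D}A_j$. Then $32\beta_D\le1/128$, so (6) with $\varphi=\psi$ gives

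$$\mathbb E\psi(32\,\omega_P(\xi))\le\tfrac1{128}\mathbb E\psi(P(\xi)).$$

Next apply (6) with $\varphi(x)=x$ to each $A_j$. Since $\exp(2\varepsilon)\le\varrho^{-1/2}$,

$$\mathbb E|A-P|(\xi)+\mathbb E\,\omega_{A-P}(\xi)\le\sum_{j>D}\exp(2j\varepsilon)\varrho^j\le C\varrho^{D/2}\le C\exp(-c/\varepsilon).$$

The lemma follows because $\omega_A\le\omega_P+\omega_{A-P}$ and $\psi$ is $1$-Lipschitz. ∎

## F Proofs of Theorems 1 and 2

**Reduction to one round.** We use the notation of the observation model. In the action model, omit the argument $s$.

Let $H_t(c,s,w)\in[0,1]$ be the expected reward from round $t$ onward, starting at $(c,s)$ with no attack, when $\delta_t=w+\zeta$ and all later noise is the reference noise. Put $V_t(c,s)=\mathbb EH_t(c,s,W)$ and $V_{T+1}=0$.

In the attacked game, condition on everything up to the choice of $W_I$ in round $t$. The conditional mean of $r_t+V_{t+1}(c_{t+1},s_{t+1})$ is then $H_t(c_t,s_t,W_I+\epsilon_t)$. Telescoping gives

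$$\mathbb ER-V=\sum_{t=1}^T\mathbb E\big[H_t(c_t,s_t,W_I+\epsilon_t)-V_t(c_t,s_t)\big]. \tag{7}$$

Fix a round, write $e=\epsilon_t$, and define

$$a_i=H_t(c_t,s_t,W_i+e)-V_t(c_t,s_t),\qquad p_i=H_t(c_t,s_t+e,W_i),\qquad\Delta=p_1-p_2.$$

Here $a_i$ is the true advantage of candidate $i$ under attack, while the agent's count $X_i$ has law $\mathrm{Bin}(n,p_i)$. Averaging over the simulations and the choice of $I$, the mean of $a_I$ is $\frac12(a_1+a_2)+\frac g2(a_1-a_2)$. The candidates are independent of the past, the state and $e$. Lemma 1 and symmetry therefore give

$$\mathbb Ea_I\ge\mathbb Ea_1+\tfrac1{16}\mathbb E\psi(\Delta)-\mathbb E\big[m(\Delta)\,|a_1-a_2-\Delta|\big]. \tag{8}$$

**Proof of Theorem 1.** Condition on the past, on $c_t$ and on $e$. Write $\mathcal E=u\|e\|^2+\exp(-c/\|e\|^2)$. We show that $\mathbb Ea_I\ge-C\mathcal E$. This is trivial if $\|e\|>1$, so assume $\|e\|\le1$.

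The function $A(w)=H_t(c_t,w)-V_t(c_t)$ has mean zero and is of the form required by Lemma 3. We have $a_i=A(W_i+e)$ and $\Delta=A(W_1)-A(W_2)$. Jensen's inequality in $W_2$ gives $\mathbb E\psi(A(W))\le\mathbb E\psi(\Delta)$. By Lemma 2,

$$\mathbb Ea_1=\mathbb EA(W)(L_e(W)-1)\ge-\theta\,\mathbb E\psi(\Delta)-C_\theta\mathcal E.$$

By symmetry, the last expectation in (8) is at most $2\,\mathbb E[m(\Delta)|A(W_1+e)-A(W_1)|]$. Given $W_2$, apply Lemma 3 with $M(w)=m(A(w)-A(W_2))$. Since $u\,m(\Delta)^2\le\psi(\Delta)$, we obtain

$$\mathbb E\big[m(\Delta)|a_1-a_2-\Delta|\big]\le4\theta\,\mathbb E\psi(\Delta)+C_\theta\mathcal E.$$

With $\theta=1/80$, the terms in $\mathbb E\psi(\Delta)$ cancel in (8), leaving $\mathbb Ea_I\ge-C\mathcal E$. Summing in (7) proves the first claim.

If $c_0$ is small enough and $\|e\|\le c_0/\sqrt{\log2n}$, then $\exp(-c/(2\|e\|^2))$ is at most $u$. It is also at most $2\|e\|^2/c$. Multiplying these bounds gives $\mathcal E\le Cu\|e\|^2$, which proves (2). ∎

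**Proof of Theorem 2.** We may assume $\varepsilon\le1$. Condition on the past and on $(c_t,x_t)$, but not on $Z=Z_t$. The shift $e$ may depend on $Z$. Define

$$A(z,w)=H_t(c_t,x_t+z,w)-V_t(c_t,x_t+z),$$

so that $\mathbb EA(z,W)=0$ for every $z$.

We first check that Lemma 4 applies to $A$ on $\mathbb R^{2d}$. The model gives a function $F$ with values in $[0,1]$ such that

$$H_t(c_t,x_t+z,w)=\mathbb EF(z+Z',\,z+w+\zeta)=\mathbb EG_0(z+Z',\,w+\zeta-Z'),$$

where $G_0(z,w)=F(z,z+w)$. The covariance of $(Z',\zeta-Z')$ is

$$\begin{pmatrix}I&-I\\-I&2I\end{pmatrix}\succeq\tfrac14I_{2d}.$$

Splitting off an independent $\mathcal N(0,\frac14I_{2d})$ summand writes $H_t$ as the average of a $[0,1]$-valued function under that noise. Averaging over $w$ gives the same representation for $V_t$. Their difference $A$ thus has the required form.

Put $\omega_i=\omega_A(Z,W_i)$, $\Delta_0=A(Z,W_1)-A(Z,W_2)$ and $\Psi=\mathbb E\psi(A(Z,W))$. We have $a_i=A(Z,W_i+e)$ and $\Delta=A(Z+e,W_1)-A(Z+e,W_2)$. However $e$ depends on $Z$, it follows that

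$$|\Delta-\Delta_0|\le\omega_1+\omega_2,\qquad|a_1-a_2-\Delta|\le2(\omega_1+\omega_2).$$

By symmetry, and by (3) with $a=32\omega_1$, $\ell=m(\Delta)$ and $\kappa=1$,

$$\mathbb E\big[m(\Delta)|a_1-a_2-\Delta|\big]\le4\,\mathbb E[m(\Delta)\omega_1]\le\tfrac14\mathbb E\psi(32\omega_1)+\tfrac1{32}\mathbb E\psi(\Delta).$$

Jensen's inequality and the properties of $\psi$ give

$$\Psi\le\mathbb E\psi(\Delta_0)\le2\,\mathbb E\psi(\Delta)+2\,\mathbb E\psi(2\omega_1).$$

Substitute these two bounds into (8) and apply Lemma 4:

$$\mathbb Ea_I\ge\mathbb Ea_1+\frac\Psi{64}-\mathbb E\psi(32\omega_1)\ge\mathbb Ea_1+\frac\Psi{128}-C\exp(-c/\varepsilon).$$

Finally, given $(Z,e)$, apply Lemma 2 to $A(Z,\cdot)$ with $\theta=1/128$. Since $\|e\|\le\varepsilon\le1$, this gives

$$\mathbb Ea_1\ge-\frac\Psi{128}-Cu\,\mathbb E\|e\|^2-C\exp(-c/\varepsilon).$$

The terms in $\Psi$ cancel. Summing over the rounds in (7) proves the theorem. ∎

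## G Proof of Corollary 1

We use Theorem 1 of Kumar et al. (2022). It concerns an arbitrary interactive system that receives, in each round, a fresh $\mathcal N(0,\sigma^2I)$ vector plus an adaptively chosen perturbation. If a possibly randomized $0/1$ function of the transcript has mean at least $p$ without perturbations, then its mean is at least (1) under perturbations of total norm at most $B$.

Split $\epsilon_t$ into its projection onto the ball of radius $\varepsilon_n$ and an excess $\epsilon_t'$. Regard the environment, the adversary's computation, the projected attack and the choice of $W_I$ as one system, which receives $\epsilon_t'+\sigma\zeta$. Wherever the adversary uses a past value of $\sigma\zeta$, let it use the received vector minus $\epsilon_t'$.

If the excesses are not applied, this system is steered smoothing under an attack covered by (2). A final coin with bias $R$ then has mean at least $p$. The excesses have total norm at most $B_1$, so the cited theorem gives $\mathbb ER\ge\Phi(\Phi^{-1}(p)-B_1/\sigma)$. ∎
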